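# The Singular Component Is the Exact Obstruction to Uniform Estimation of the Characteristic Function under Bi-Lipschitz Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be any distribution on $\mathbb R^d$ and let $L>1$. We prove that one estimator of the characteristic function can be consistent, uniformly over $\mathbb R^d$, for all $L$-bi-Lipschitz images of $P$ if and only if $P$ has no singular continuous component. If $L$ is unrestricted, the smallest attainable limiting error equals the mass of this component. The proof rests on a converse to the Riemann–Lebesgue lemma: a distribution is absolutely continuous if and only if the characteristic functions of all its bi-Lipschitz images vanish at infinity. We also find the smallest limiting error for every family invariant under $C^\infty$ diffeomorphisms, and give a uniformly consistent estimator for piecewise analytic images of absolutely continuous distributions.

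*Key words:* Characteristic function, uniform consistency, singular distribution, Riemann–Lebesgue lemma, bi-Lipschitz map

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a distribution $P$ on $\mathbb R^d$ with characteristic function $f(t)$. For $d=1$, the empirical characteristic function converges almost surely, uniformly on $[-T_n,T_n]$, if $\log T_n=o(n)$ (Csörgő and Totik, 1983). It converges uniformly on the whole line if $P$ is discrete (Feuerverger and Mureika, 1977). Lebedeva and Ushakov (2007) smoothed only those observations which occur once in the sample, and obtained uniform consistency on the line for all mixtures of discrete and absolutely continuous distributions. They left the case of a singular component open, suggesting that no such estimator may exist there.

A family of counterexamples would confirm this, but would not show that singularity is the cause. Indeed, many singular distributions have characteristic functions vanishing at infinity, see Lyons (1995), and the Lebedeva–Ushakov estimator works for them. We show that nevertheless *every* singular component makes uniform estimation impossible, once the data are subject to an unknown, arbitrarily small Lipschitz distortion.

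For a finite measure $\mu$, denote its mass by $\|\mu\|$, its restriction to a set $B$ by $\mu|_B$, and its image under a map $g$ by $g\mu$. Put

$$\hat\mu(t)=\int e^{it\cdot x}\,d\mu(x),\qquad R(\mu)=\limsup_{|t|\to\infty}|\hat\mu(t)|.$$

Throughout, *singular* means atomless and carried by a Lebesgue null set. Let $P_s$ be the singular component of $P$, and $s(P)=\|P_s\|$.

An *estimator* is any sequence of complex functions $\tilde f_n(t)=\tilde f_n(t;X_1,\dots,X_n)$ which are Borel in the observations for each $t$. For a family $\mathcal P$ of distributions, let $\Delta(\mathcal P)$ be the infimum of those $r$ for which some estimator satisfies

$$\limsup_{n\to\infty}\ \sup_{t\in\mathbb R^d}|\tilde f_n(t)-f(t)|\le r\quad\text{a.s., for every }P\in\mathcal P.$$

An estimator achieving $r=0$ is *uniformly consistent* on $\mathcal P$. The uniformity refers to $t$, not to $P$.

A bijection $g$ of $\mathbb R^d$ is *$L$-bi-Lipschitz* if $L^{-1}|x-y|\le|g(x)-g(y)|\le L|x-y|$ for all $x,y$. Let $\mathcal P_L(P)$ be the family of images of $P$ under such maps. Our main result (Theorem 4) is that for every $P$ and every $L>1$,

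$$\kappa_d(L)\,s(P)\le\Delta(\mathcal P_L(P))\le s(P),\tag{1}$$

where $\kappa_d(L)>0$ and $\kappa_d(L)\to1$ as $L\to\infty$. On the line, the best constant is

$$\kappa(L)=\max_{0\le a\le\pi}\frac{(L^2-1)\sin a}{\pi+(L^2-1)a}.\tag{2}$$

We do not determine the best constant for $d\ge2$. It follows from (1) that the distributions without singular component form the largest bi-Lipschitz invariant family admitting a uniformly consistent estimator.

The main step is a result of harmonic analysis (Theorem 3). Every singular distribution on $\mathbb R^d$, however fast its characteristic function decays, has bi-Lipschitz images for which $R$ is arbitrarily close to $1$.

For more regular maps the answer is different. If $\mathcal P$ is invariant under $C^\infty$ diffeomorphisms, then $\Delta(\mathcal P)=\sup_{P\in\mathcal P}R(P_s)$, and the Lebedeva–Ushakov estimator attains this value (Section 3). The value can be zero for the family of all $C^1$ diffeomorphic images of a singular distribution (Section 5). Piecewise analytic images of absolutely continuous distributions, singular or not, are all covered by one uniformly consistent estimator (Section 2).

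The closest earlier impossibility result is that of Devroye and Györfi (1990): no estimator is consistent in total variation for all distributions. That distance is stronger than ours, so their result does not give our lower bounds. Like them, we use a distribution depending on random digits. Devale, Devulapalli and Hanneke (2025) study uniform estimation of countably many means in an abstract setting.

The idea of destroying Fourier decay by a change of variable found through Baire's theorem goes back to Kaufman (1967), who treated very thin sets. For $d\ge2$ we rely on the structure theory of singular measures due to Alberti and Marchese (2016) and De Philippis and Rindler (2016). Step 1 of Lemma 2 adapts a gradient correction used by De Masi and Marchese (2024). For $d=1$ the structure theory is not needed.

## 2. Upper bounds and the analytic case

In this section, we study two estimators. Fix $\varphi(t)=e^{-|t|^2/2}$ and positive numbers $h_n$ with $h_n\to0$ and $n^{-1}\log h_n\to0$. A *flat* is an affine subspace of $\mathbb R^d$. For a flat $A$, let $\pi_A$ be the orthogonal projection onto the linear subspace parallel to $A$. Both estimators have the form

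$$\frac1n\sum_{k=1}^n e^{it\cdot X_k}\,\varphi(h_n\pi_{A_{kn}}t),\tag{3}$$

where the flats $A_{kn}$ are computed from the sample. Their realizations are therefore characteristic functions.

For the first estimator, $\hat f_n$, take $A_{kn}=\{X_k\}$ if the value $X_k$ is repeated in the sample, and $A_{kn}=\mathbb R^d$ otherwise. This is the Lebedeva–Ushakov estimator.

For the second, $f_n^*$, let $A_{kn}$ be the intersection of all flats which contain $X_k$ and are spanned by some of the other $n-1$ observations, or $\mathbb R^d$ if there are none. The two estimators coincide for $d=1$.

**Theorem 1.** *(a) For every $P$, almost surely*

$$\limsup_{n\to\infty}\sup_t|\hat f_n(t)-f(t)|\le R(P_s)\le s(P).$$

*(b) Let $P$ be the distribution of $G(Z)$, where $Z$ has a density on $\mathbb R^m$, and $G$ is real analytic on an open, possibly disconnected, set which contains $Z$ with probability one. Then $\sup_t|f^*_n(t)-f(t)|\to0$ almost surely.*

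Part (a) is a direct extension of Theorem 2 of Lebedeva and Ushakov (2007). Part (b) covers all distributions without singular component. It also covers, for example, Marshall–Olkin distributions and distributions with a density on a sphere.

**Proof.** *A general bound.* Suppose that $P=\sum_jP_j$, where $P_j=P|_{S_j}$, the $S_j$ are countably many disjoint Borel sets, and $S_j$ lies in a flat $A_j$. Suppose also that almost surely, for each $j$ and all sufficiently large $n$,

$$A_{kn}=A_j\quad\text{whenever }k\le n\text{ and }X_k\in S_j.\tag{4}$$

Let $r_j$ be the upper limit of $|\hat P_j(t)|$ as $|\pi_{A_j}t|\to\infty$, with $r_j=0$ if $A_j$ is a point. We claim that the limiting error of (3) is at most $\sum_jr_j$.

The classes $j>N$ contribute at most $2\sum_{j>N}\|P_j\|+o(1)$, so it suffices to treat one class. Put $c_n(t)=n^{-1}\sum_kI_{S_j}(X_k)e^{it\cdot X_k}$. By (4), the contribution of class $j$ is eventually at most

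$$\varphi(h_n\pi_{A_j}t)\,|c_n(t)-\hat P_j(t)|+\bigl(1-\varphi(h_n\pi_{A_j}t)\bigr)|\hat P_j(t)|.$$

This depends only on $\pi_{A_j}t$, so assume $t=\pi_{A_j}t$. The supremum of the second summand has upper limit at most $r_j$, because $h_n\to0$. The first summand is at most $2e^{-M^2/2}$ for $|t|>M/h_n$.

On the ball $|t|\le M/h_n$ we argue as Csörgő and Totik do. Discarding the points with $|x|>a$ changes $c_n-\hat P_j$ by at most $2P(|x|>a)+o(1)$. What remains is $2a$-Lipschitz in $t$, and the ball has a net of any fixed mesh with $e^{o(n)}$ points. Hoeffding's inequality and the Borel–Cantelli lemma give uniform convergence to zero. Letting $a,M\to\infty$ proves the claim.

*Part (a).* Take as classes the atoms of $P$, with their one-point flats, and the remaining set, with the flat $\mathbb R^d$. Almost surely, only atoms are repeated and each atom is eventually repeated, so (4) holds. By the Riemann–Lebesgue lemma, $\sum_jr_j=R(P_s)$.

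*Part (b).* For $l=0,1,\dots,d$ in turn, list the $l$-dimensional flats which have positive probability after the listed flats of smaller dimension are removed. There are countably many, since two of them meet in a set of smaller dimension. Making the listed flats $A_j$ disjoint, in order of dimension, we obtain sets $S_j$ such that $P=\sum_jP_j$ and $P_j$ vanishes on every proper subflat of $A_j$.

Conditioning on the other observations shows that almost surely, if $X_k\in S_j$, then every flat containing $X_k$ and spanned by other observations contains $A_j$. In particular, any $\dim A_j+1$ observations in $S_j$ span $A_j$. Thus (4) holds as soon as $S_j$ contains $\dim A_j+2$ observations.

It remains to show that $r_j=0$. Let $U$ be a connected component of the domain of $G$, let $A$ be the affine hull of $G(U)$, and let $Q$ be the image under $G$ of the law of $Z$ restricted to $U$. A nonzero analytic function on $U$ vanishes only on a null set, so $Q$ vanishes on proper subflats of $A$. If $Q(S_j)>0$, then $Q(A_j)>0$ and $P_j(A)>0$, whence $A=A_j$. Therefore $P_j$ is the sum of those measures $Q$ for which $A=A_j$.

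It suffices to prove that $\hat Q(t_k)\to0$ when the $t_k$ are parallel to $A$, $|t_k|\to\infty$ and $t_k/|t_k|\to e$. The function $e\cdot G$ is not constant on $U$, so its gradient is nonzero almost everywhere. Approximate the density of $Z$ in $L^1(U)$ by a smooth function with compact support in $U\cap\{\nabla(e\cdot G)\ne0\}$. On this support $|\nabla(t_k\cdot G)|\ge c|t_k|$ for large $k$ and some $c>0$. One integration by parts shows that the approximating integral is $O(1/|t_k|)$. ■

## 3. Smooth case

In this section, we show that large values of the characteristic function of an atomless part of $P$ at high frequencies cannot be learned under an unknown smooth distortion.

**Theorem 2.** *Let $B$ be a Borel set containing no atom of $P$, and let $0<\varepsilon<1$. For every estimator there is a compactly supported $C^\infty$ map $u:\mathbb R^d\to\mathbb R^d$, with supremum norm and Lipschitz constant at most $\varepsilon$, such that for observations from $Q=(\mathrm{id}+u)P$, almost surely*

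$$\sup_t|\tilde f_n(t)-\hat Q(t)|\ge R(P|_B)-\varepsilon\quad\text{for all }n.$$

**Proof.** Put $\delta=\varepsilon/6$. At a loss of $\delta$ in $R(P|_B)$, we may assume that $B$ is bounded. Write $r=R(P|_B)$ for this bounded set. We prove the bound $r-5\delta$.

Consider the finite unions $F$ of closed balls with rational centres and radii such that $P(B\cap F)<\delta$. List them as $F_1,F_2,\dots$, each appearing infinitely often. Since $P|_B$ is atomless, every finite set lies in infinitely many $F_k$.

By inner regularity, there are smooth functions $b_k$, supported in one fixed ball, such that $b_k=0$ on $F_k$, and $b_k=I_{B\setminus F_k}$ outside a set of probability at most $\delta2^{-k}$. Hence on a set $E$ with $P(E)\ge1-\delta$ we have $b_k=I_{B\setminus F_k}$ for all $k$.

Choose $t_k$ with $|t_k|\to\infty$, $|\widehat{P|_B}(t_k)|\ge r-\delta$, and $t_k/|t_k|\to e$. Put $\tau_k=t_k\cdot e$. Passing to a subsequence of the frequencies, assume that $\tau_k>0$ and

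$$\tau_{k+1}\ge2\pi(k+2)\tau_k/\delta,\qquad 2\pi\|b_k\|_{C^k}/\tau_k\le\delta2^{-k}.\tag{5}$$

We next construct a shift $a_j$ which reverses the phase at $t_j$ and almost preserves it at all other $t_k$. Put $a_{jk}=0$ for $k<j$ and $a_{jj}=\pi/\tau_j$. For $k>j$, let $a_{jk}$ be a multiple of $2\pi/\tau_k$ nearest to $a_{j,k-1}$. Then $a_j=\lim_ka_{jk}$ exists, $|a_j|\le2\pi/\tau_j$, and $|a_j-a_{jk}|\le2\pi/\tau_{\max(j,k+1)}$. Consequently

$$\tau_k\sum_j|a_j-a_{jk}|\le2\pi(k+2)\tau_k/\tau_{k+1}\le\delta.\tag{6}$$

For $\xi\in\{0,1\}^{\mathbb N}$ define

$$u_\xi(x)=e\sum_j\xi_ja_jb_j(x),\qquad Q_\xi=(\mathrm{id}+u_\xi)P.$$

By (5), $u_\xi$ has the required smoothness and bounds. The number $e^{i\tau_ka_{jk}}$ equals $-1$ if $j=k$ and $1$ otherwise. So for $x\in E$, inequality (6) shows that $e^{it_k\cdot u_\xi(x)}$ is within $\delta$ of $(-1)^{\xi_kb_k(x)}$. Therefore

$$|\hat Q_\xi(t_k)-w_k-(-1)^{\xi_k}v_k|\le3\delta,\tag{7}$$

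where $v_k=\int_{B\setminus F_k}e^{it_k\cdot x}dP$ and $w_k=\hat P(t_k)-v_k$. Note that $|v_k|\ge r-2\delta$.

Let the $\xi_k$ be independent fair digits, independent of a sample $X_1,X_2,\dots$ from $P$. Apply the estimator to $Y_i=X_i+u_\xi(X_i)$. For fixed $n$, the set $K=\{k:X_1,\dots,X_n\in F_k\}$ is infinite, and $Y_1,\dots,Y_n$ do not depend on $\xi_k$, $k\in K$.

Condition on $X_1,\dots,X_n$ and on $\xi_k$, $k\notin K$. Then $\tilde f_n$ is fixed. For each $k\in K$, at least one of the two values of $\xi_k$ gives

$$|\tilde f_n(t_k)-w_k-(-1)^{\xi_k}v_k|\ge|v_k|.$$

Almost surely this happens for some $k\in K$, and then (7) yields $|\tilde f_n(t_k)-\hat Q_\xi(t_k)|\ge r-5\delta$. Intersecting over $n$ and applying Fubini's theorem, we see that $u=u_\xi$ works for almost every $\xi$. ■

**Corollary 1.** *If $\mathcal P$ is invariant under the $C^\infty$ diffeomorphisms of $\mathbb R^d$ which are the identity outside a compact set, then*

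$$\Delta(\mathcal P)=\sup_{P\in\mathcal P}R(P_s),$$

*and $\hat f_n$ attains this value.*

**Proof.** Combine Theorem 1(a) with Theorem 2, choosing $B$ so that $P|_B=P_s$. ■

## 4. Lipschitz case

Theorem 2 gives nothing when $R(P_s)=0$. In this section, we create large values of the characteristic function by distorting $P_s$.

One large value is easily produced by compressing space periodically. However, repeating this at infinitely many frequencies multiplies the derivatives and destroys the Lipschitz bound. Singularity allows us to restore the derivative, on nearly all of the mass, after each compression. In several dimensions this can be done only in certain directions, which we now describe.

Let $\nu$ be a Borel field of unit vectors and $0<\gamma<1$. Call a compact set $K$ *$\gamma$-thin* if there is a unit vector $v$ such that $|\nu-v|\le\gamma$ on $K$, and there are smooth functions $\omega$ with arbitrarily small $\sup|\omega|$ satisfying

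$$\operatorname{dist}(\nabla\omega,[0,v])\le\gamma\ \text{ on }\mathbb R^d,\qquad|\nabla\omega-v|\le\gamma\ \text{ on }K.\tag{8}$$

Here $[0,v]$ is the segment from $0$ to $v$. Call $\nu$ *normal* to a finite measure $\mu$ if, for every $\gamma$, the measure is carried by countably many $\gamma$-thin sets.

Compact subsets of a $\gamma$-thin set are $\gamma$-thin. Normality is preserved by restriction of the measure and by rigid motions. By inner regularity, normal fields of measures carried by disjoint Borel sets can be combined into a normal field of their sum.

**Lemma 1.** *Every finite singular measure has a normal field. For $d=1$ one can take $\nu\equiv1$.*

**Proof.** For $d=1$, the measure is carried by countably many compact null sets $K$. Take $\omega(x)=\int_{-\infty}^x\chi$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $K$, and $\int\chi$ is small.

Let $d\ge2$. For a unit vector $v$ and $0<\alpha<\pi/2$, put $C=\{z:z\cdot v\ge|z|\cos\alpha\}$. A set is *$C$-null* if it meets every Lipschitz curve with derivative a.e. in $C$ in a set of zero length. Alberti and Marchese (2016) associate with $\mu$ a Borel field of linear subspaces $V(\mu,x)$ and prove the following.

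(i) Every Lipschitz function is differentiable along $V(\mu,x)$ at $\mu$-almost every $x$ (their Theorem 1.1).

(ii) If $V(\mu,x)\cap C=\{0\}$ for $\mu$-almost every $x$ in a Borel set, then this set has a $C$-null Borel subset of the same $\mu$-measure (Lemma 7.5).

(iii) If $K$ is compact and $C$-null, there are smooth $\omega$ with arbitrarily small $\sup|\omega|$ such that $0\le\partial_v\omega\le1$, $\partial_v\omega=1$ on $K$, and the component of $\nabla\omega$ orthogonal to $v$ has length at most $\cot\alpha$ (Lemma 4.12).

By Theorem 1.14 of De Philippis and Rindler (2016), a Radon measure with respect to which every Lipschitz function is almost everywhere differentiable is absolutely continuous. Apply this to the restriction of $\mu$ to $\{V(\mu,x)=\mathbb R^d\}$. By (i) and singularity, this restriction is zero. So there is a Borel unit field with $\nu(x)\perp V(\mu,x)$ almost everywhere.

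Partition $\mathbb R^d$ into finitely many Borel sets, on each of which $|\nu-v|<\gamma/2$ for some unit vector $v$, and take $\cos\alpha=\gamma/2$. Almost everywhere on such a set, every nonzero $z\in V(\mu,x)$ satisfies $z\cdot v=z\cdot(v-\nu(x))<|z|\cos\alpha$. Since $\cot\alpha\le\gamma$, the lemma follows from (ii), inner regularity and (iii). ■

The function $\kappa(L)$ in (2) is continuous, lies in $(0,1)$ for $L>1$, and tends to $1$ as $L\to\infty$.

**Lemma 2.** *For all $d$, $L>1$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Let $\mu$ be a finite atomless measure with a normal field $\nu$, and suppose that $|\nu-e|\le\eta$ $\mu$-almost everywhere for some fixed unit vector $e$. Then there is an $L$-bi-Lipschitz map $g$ such that*

$$R(g\mu)\ge(\kappa(L)-\varepsilon)\|\mu\|.$$

**Proof.** We may assume that $\|\mu\|=1$ and that $e=e_1$, the first basis vector.

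*The compression profile.* Let $a$ attain the maximum in (2). The probability density on $[-\pi,\pi]$ which is proportional to $L^2$ on $[-a,a]$ and to $1$ elsewhere has first trigonometric moment $\kappa(L)$. Mixing it slightly with the uniform density and smoothing, we obtain a smooth, positive, $2\pi$-periodic density $q$ with $\max q/\min q<L^2$ and

$$c=\int_0^{2\pi}e^{iy}q(y)\,dy,\qquad|c|>\kappa(L)-\varepsilon/2.$$

Let $\sigma$ be the inverse of $y\mapsto2\pi\int_0^yq$. Then $\sigma(z)-z$ is $2\pi$-periodic, and

$$\frac1{2\pi}\int_0^{2\pi}e^{i\sigma(z)}dz=c,\qquad\frac1{2\pi}\int_0^{2\pi}\sigma'(z)\,dz=1.\tag{9}$$

The interval $\Lambda=[\min\sigma',\max\sigma']$ contains $1$, and $b\Lambda\subset(1/L,L)$ for some $b>0$.

*The space of maps.* For $p\in\mathbb R^d$, let $M_p$ be the identity matrix with its first row replaced by $p$. Choose a bounded open convex set $\Omega$, containing $e_1$ and $b\Lambda e_1$, on which $M_p$ and $M_p^{-1}$ have norms at most $L$. A thin neighbourhood of a segment on the first axis will do. Choose $0<r<1$ such that the compact set

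$$\Gamma=\{\lambda p:\lambda\in\Lambda,\ |p-be_1|\le3r\}$$

lies in $\Omega$, and put $\eta=\min(r/b,\ r\varepsilon/10)$. These choices do not depend on $\mu$.

Let $T_x$ be the orthogonal projection onto $\nu(x)^\perp$. For a smooth real function $\psi$ put

$$J(\psi)=\int\min\bigl(r,|T_x\nabla\psi(x)|\bigr)\,d\mu(x).$$

This measures the part of the gradient which we cannot restore. Let $\mathcal S$ be the set of smooth $\psi$ such that $\psi(x)=x_1$ outside a compact set, $\nabla\psi\in\Omega$ everywhere, and $J(\psi)<r\varepsilon/5$. It contains the function $x_1$, because $|T_xe_1|\le|e_1-\nu(x)|$. Let $\overline{\mathcal S}$ be its closure in the uniform distance, a complete metric space.

For every $\psi\in\overline{\mathcal S}$, the map $g(x)=(\psi(x),x_2,\dots,x_d)$ is $L$-bi-Lipschitz. Indeed, if $\psi\in\mathcal S$, then $g(x)-g(y)=M_p(x-y)$, where $p\in\Omega$ is the average of $\nabla\psi$ over the segment from $y$ to $x$. The resulting inequalities pass to uniform limits, and $g$ is onto because $\psi-x_1$ is bounded and continuous. Moreover, $\widehat{g\mu}(te_1)=\int e^{it\psi}d\mu$.

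By Baire's theorem, it now suffices to show that each of the open sets

$$O_m=\Bigl\{\psi\in\overline{\mathcal S}:\Bigl|\int e^{it\psi}d\mu\Bigr|>\kappa(L)-\varepsilon\text{ for some }t>m\Bigr\},\quad m=1,2,\dots,$$

is dense. Fix $\psi\in\mathcal S$.

*Step 1: restoring the gradient.* We find $\psi_1\in\mathcal S$, arbitrarily close to $\psi$, such that

$$\mu(W)>1-\varepsilon/5,\qquad\text{where }W=\{x:|\nabla\psi_1(x)-be_1|<3r\}.\tag{10}$$

Let $D$ be the set where $|T_x\nabla\psi(x)|<r$ and $|\nu(x)-e_1|\le\eta$. The bound on $J(\psi)$ gives $\mu(D)>1-\varepsilon/5$. For $y\in D$ put $\beta(y)=b-\nabla\psi(y)\cdot\nu(y)$. Then

$$\nabla\psi(y)+\beta(y)\nu(y)=T_y\nabla\psi(y)+b\nu(y)$$

lies in the closed ball of radius $2r$ about $be_1$. The convex hull $\Gamma_1$ of this ball and the range of $\nabla\psi$ is a compact subset of $\Omega$.

Let $\gamma$ be small. Choose finitely many disjoint nonempty $\gamma$-thin sets $K_j\subset D$ such that $\mu(D\setminus\bigcup K_j)<\gamma$ and $\nabla\psi$ oscillates by less than $\gamma$ on each. Fix $y_j\in K_j$. Take smooth cutoffs $0\le\chi_j\le1$, equal to $1$ on $K_j$, with disjoint compact supports on which $|\nabla\psi-\nabla\psi(y_j)|\le\gamma$. Then take $\omega_j$ as in (8) for $K_j$, so small that $|\omega_j|(1+|\nabla\chi_j|)\le\gamma$. Put

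$$\psi_1=\psi+\sum_j\beta(y_j)\chi_j\omega_j.$$

Below, the constants in $O(\gamma)$ depend only on $b$ and $\Omega$. We have $\psi_1-\psi=O(\gamma)$, and on the support of $\chi_j$,

$$\nabla\psi_1(x)=\nabla\psi(y_j)+\lambda(x)\beta(y_j)\nu(y_j)+O(\gamma),$$

where $0\le\lambda\le1$ and $\lambda=1$ on $K_j$. The main term belongs to $\Gamma_1$. Hence for small $\gamma$ we have $\nabla\psi_1\in\Omega$ everywhere and $\bigcup K_j\subset W$, and (10) holds.

For $x\in K_j$ we also have $\nabla\psi_1(x)-\nabla\psi(x)=\beta(y_j)\nu(x)+O(\gamma)$, so the integrand of $J$ changes there by $O(\gamma)$. Almost everywhere outside $D$, the integrand of $J(\psi)$ already has its largest value $r$. The remaining set has measure less than $\gamma$. Thus $J(\psi_1)\le J(\psi)+O(\gamma)$, and $\psi_1\in\mathcal S$ for small $\gamma$.

*Step 2: compressing.* Fix $\psi_1$, and let $\delta$ be small. Since $\mu$ is atomless, there are finitely many disjoint compact sets $H_j\subset W$ with $\mu(H_j)\le\delta$, whose union $H$ satisfies $\mu(W\setminus H)\le\delta$. Take smooth cutoffs $0\le\zeta_j\le1$, equal to $1$ near $H_j$, with disjoint compact supports in the open set $W$. Let $\theta_j$ be independent and uniform on $[0,2\pi]$. For $t>0$ put

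$$\psi_2=\psi_1+\sum_j\zeta_j\Bigl(\frac{\sigma(t\psi_1+\theta_j)}t-\psi_1\Bigr).$$

Uniformly in $x$ and in the phases, $\psi_2-\psi_1=O(1/t)$, and on the support of $\zeta_j$,

$$\nabla\psi_2=\bigl(1-\zeta_j+\zeta_j\sigma'(t\psi_1+\theta_j)\bigr)\nabla\psi_1+O(1/t).$$

The main term belongs to $\Gamma$. So for all large $t$ we have $\nabla\psi_2\in\Omega$ everywhere, whatever the phases.

On $H_j$ we have exactly $t\psi_2=\sigma(t\psi_1+\theta_j)$ and $\nabla\psi_2=\sigma'(t\psi_1+\theta_j)\nabla\psi_1$. By (9) and the concavity of $\min(r,\cdot)$, for $x\in H$,

$$\mathbb E\,e^{it\psi_2(x)}=c,\qquad\mathbb E\min\bigl(r,|T_x\nabla\psi_2(x)|\bigr)\le\min\bigl(r,|T_x\nabla\psi_1(x)|\bigr).$$

Consider the $\mu$-integrals over $H$ of the two random functions on the left. Each is a sum of independent terms bounded by $\mu(H_j)$, so its variance is at most $\sum_j\mu(H_j)^2\le\delta$. By Chebyshev's inequality, for some choice of the phases both integrals are within $2\sqrt\delta$ of their means. For this choice, since $\nabla\psi_2=\nabla\psi_1$ outside $W$,

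$$J(\psi_2)\le J(\psi_1)+\delta+2\sqrt\delta,$$

$$\Bigl|\int e^{it\psi_2}d\mu\Bigr|\ge|c|-2(1-\mu(H))-2\sqrt\delta>\kappa(L)-\frac{9\varepsilon}{10}-2\delta-2\sqrt\delta.$$

Taking first $\delta$ small and then $t$ large, we obtain $\psi_2\in\mathcal S\cap O_m$ arbitrarily close to $\psi_1$. Hence $O_m$ is dense. ■

**Theorem 3.** *For all $d$ and $0<\varepsilon<1$ there is $L=L(d,\varepsilon)$ such that every finite singular measure $\mu$ on $\mathbb R^d$ has an $L$-bi-Lipschitz image with*

$$R(g\mu)\ge(1-\varepsilon)\|\mu\|.$$

*Consequently, a distribution on $\mathbb R^d$ is absolutely continuous if and only if the characteristic functions of all its bi-Lipschitz images vanish at infinity.*

**Proof.** Let $\|\mu\|=1$. Choose $L_1$ with $\kappa(L_1)\ge1-\varepsilon/4$, and let $\eta$ be given by Lemma 2 for $L_1$ and $\varepsilon/4$. For $d=1$ that lemma applies at once. For $d\ge2$ we first align a normal field $\nu$ with $e_1$.

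Define $\lambda\in(0,1)$ by $\lambda^d=1-\varepsilon/12$, and let $B(x,\rho)$ denote a closed ball. We use the differentiation and covering theorems for Radon measures, see Mattila (1995, Chapter 2). By singularity, $\rho^{-d}\mu(B(x,\rho))\to\infty$ as $\rho\to0$ for $\mu$-almost every $x$. For such $x$ there are arbitrarily small $\rho$ with

$$\mu(B(x,\lambda\rho))\ge\lambda^d\mu(B(x,\rho)),\tag{11}$$

since otherwise the ratio would decrease along a geometric sequence of radii. Also, almost every $x$ is a Lebesgue point of $\nu$ with respect to $\mu$, so for all small $\rho$,

$$\mu\{y\in B(x,\rho):|\nu(y)-\nu(x)|>\eta\}\le\frac\varepsilon{12}\,\mu(B(x,\rho)).\tag{12}$$

By Vitali's covering theorem, finitely many disjoint balls $B(z_j,\rho_j)$ satisfying (11) and (12) have total measure at least $1-\varepsilon/12$. Therefore the set

$$E=\bigcup_j\{y\in B(z_j,\lambda\rho_j):|\nu(y)-\nu(z_j)|\le\eta\}$$

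has measure at least $1-\varepsilon/4$.

Define a map $g_0$ as follows. On $B(z_j,\lambda\rho_j)$, it is a rotation about $z_j$ in a two-dimensional plane, through an angle at most $\pi$, which turns $\nu(z_j)$ into $e_1$. On the surrounding spheres it rotates in the same plane, through an angle which decreases linearly with the radius and vanishes at radius $\rho_j$. Outside the balls it is the identity. Both $g_0$ and its inverse have Lipschitz constant at most $L_0=1+\pi/(1-\lambda)$.

Since $g_0$ is a rigid motion on each inner ball, $g_0(\mu|_E)$ has a normal field within $\eta$ of $e_1$. Let $g_1$ be the map given by Lemma 2 for this measure. Then $g=g_1\circ g_0$ is $L_0L_1$-bi-Lipschitz, and

$$R(g\mu)\ge(1-\varepsilon/2)\mu(E)-(1-\mu(E))\ge1-\varepsilon.$$

For the last assertion, note that bi-Lipschitz maps preserve the Lebesgue decomposition. If $P$ is absolutely continuous, then $R(gP)=0$ by the Riemann–Lebesgue lemma. If $P$ has an atom, then $R(P)>0$ by Wiener's theorem. If $P$ is atomless and $P_s\neq0$, then $R(gP)=R(gP_s)>0$ for a suitable $g$. ■

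**Theorem 4.** *There are constants $\kappa_d(L)>0$, $L>1$, with $\kappa_d(L)\to1$ as $L\to\infty$, such that for every distribution $P$ on $\mathbb R^d$,*

$$\kappa_d(L)\,s(P)\le\Delta(\mathcal P_L(P))\le s(P).$$

*For $d=1$ one can take $\kappa_1=\kappa$. Moreover, for every estimator and every $r<\kappa_d(L)s(P)$, there is $Q\in\mathcal P_L(P)$ under which, almost surely, $\sup_t|\tilde f_n(t)-\hat Q(t)|\ge r$ for all $n$.*

*In particular, a uniformly consistent estimator on $\mathcal P_L(P)$ exists if and only if $P$ has no singular component. The same is true for consistency in probability.*

**Proof.** The upper bound is attained by $\hat f_n$, by Theorem 1(a) and the equality $s(gP)=s(P)$.

For the lower bound, fix a Borel set $S$ with $P|_S=P_s$. Let $m_L(P)$ be the supremum of $R(g(P|_B))$ over Borel sets $B\subset S$ and maps $g$ which are $L'$-bi-Lipschitz for some $L'<L$. Apply Theorem 2 to the distribution $gP$ and the set $g(B)$. The composition $(\mathrm{id}+u)\circ g$ is $L$-bi-Lipschitz if the Lipschitz constant of $u$ is small enough. So the stated almost sure bound holds for every $r<m_L(P)$. It remains to estimate $m_L(P)$.

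If $d=1$, take $B=S$. Lemmas 1 and 2 and the continuity of $\kappa$ give $m_L(P)\ge\kappa(L)s(P)$.

If $d\ge2$, let $\eta$ be given by Lemma 2 for $L'=\sqrt L$ and $\varepsilon=\kappa(L')/2$. Cover the unit sphere by $N=N(d,L)$ balls of radius $\eta$ centred on it. A normal field of $P_s$ takes values in one of these balls on a set $B\subset S$ with $P(B)\ge s(P)/N$. Hence

$$m_L(P)\ge\frac{\kappa(\sqrt L)}{2N}\,s(P).$$

Also, Theorem 3 gives $m_L(P)\ge(1-\varepsilon)s(P)$ whenever $L>L(d,\varepsilon)$. Thus the infimum of $m_L(P)/s(P)$ over all $P$ with $s(P)>0$ can be taken as $\kappa_d(L)$. ■

Letting $L\to\infty$, we obtain the exact error for invariant families.

**Corollary 2.** *If $\mathcal P$ is invariant under all bi-Lipschitz maps of $\mathbb R^d$, then*

$$\Delta(\mathcal P)=\sup_{P\in\mathcal P}s(P),$$

*and the Lebedeva–Ushakov estimator $\hat f_n$ attains this value.*

## 5. Sharpness

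In this section, we show that both constants in (1) are best possible on the line, and that the regularity assumptions on the maps matter.

Let $P_0$ be the distribution of $\sum_{k\ge1}\xi_k2^{-k}$, where the digits $\xi_k\in\{0,1\}$ are independent and equal $1$ with probability $\frac12+\frac1{4\sqrt k}$. It is atomless. Since $\sum1/k=\infty$, it is singular by the theorem of Kakutani (1948) on product measures.

**Theorem 5.** *For every $L>1$, $\Delta(\mathcal P_L(P_0))=\kappa(L)$. On the other hand, $\hat f_n$ is uniformly consistent on the family of all images of $P_0$ under $C^1$ diffeomorphisms of the line.*

**Proof.** By Theorems 1(a) and 4, it suffices to show that $R(gP_0)\le\kappa(L)$ for $L$-bi-Lipschitz $g$, and that $R(gP_0)=0$ for $C^1$ diffeomorphisms $g$. We may assume that $g$ increases and $t\to+\infty$.

Fix $M>0$, and choose $m=m(t)$ so that $\tau=t2^{-m}\in[M,2M)$. Given the first $m$ digits, the random variable has the form $x+2^{-m}Y_m$. The law of $Y_m$ does not depend on $x$ and converges weakly to the uniform law on $[0,1]$. The functions $y\mapsto e^{itg(x+2^{-m}y)}$ on $[0,1]$ are uniformly bounded and uniformly Lipschitz. Hence, up to $o(1)$, the value $\widehat{gP_0}(t)$ is an average over $x$ of the integrals

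$$\Phi(x)=\int_0^1e^{itg(x+2^{-m}y)}\,dy.$$

If $g$ is a $C^1$ diffeomorphism, the phase equals $tg(x)+\tau g'(x)y+o(1)$ uniformly. So $|\Phi(x)|\le2/(M\min_{[0,1]}g')+o(1)$. Letting $M\to\infty$ gives $R(gP_0)=0$.

If $g$ is $L$-bi-Lipschitz, a change of variable gives $\Phi(x)=\int e^{iz}q(z)\,dz$. Here $q$ is a probability density on an interval, with values between $q_0=1/(L\tau)$ and $L^2q_0$. Write $\kappa=\kappa(L)$ and $a=\arccos\kappa$. Over a full period, for every $\theta$,

$$\int(\cos(z-\theta)-\kappa)\,q(z)\,dz\le2q_0\bigl[(L^2-1)\sin a-\kappa(\pi+(L^2-1)a)\bigr]\le0.$$

The first inequality holds because the integral is largest when $q=L^2q_0$ on $\{\cos(z-\theta)>\kappa\}$ and $q=q_0$ elsewhere. The second follows from (2). Thus $|\int e^{iz}q|\le\kappa\int q$ over each full period. The remaining incomplete period has mass at most $2\pi L/M$, so $|\Phi(x)|\le\kappa+2\pi L/M$. Let $M\to\infty$. ■

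Thus the constant (2) cannot be increased, and bi-Lipschitz maps cannot be replaced by $C^1$ diffeomorphisms in Theorems 3 and 4.

The upper bound in (1) is also attained. If $P$ is the distribution of $\sum_{k\ge2}\xi_k/k!$ with independent fair digits, then $P$ is atomless and $\hat P(2\pi m!)\to1$. Theorem 2 gives $\Delta(\mathcal P_L(P))=1$ for every $L>1$.

Finally, for $d\ge2$, smooth maps cannot be replaced by analytic ones in Corollary 1. The uniform distribution on a segment is singular and has $R=1$. The family of its images under $C^\infty$ diffeomorphisms therefore has $\Delta=1$, while the family of its images under analytic diffeomorphisms has $\Delta=0$ by Theorem 1(b).
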